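\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem*{claim}{Published statement}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
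\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\avg}{\mathbb{E}_{\mathcal{S}}}

\title{Feature Resemblance by Symmetry: A Short Proof and a Correction\\
of the Joint-Training Theorem for Analogical Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Xu, Yan and Zhang (2026) says that a one-block transformer, trained jointly on similarity and attribution premises, fits them and then draws every analogical conclusion.
We show that the statement is false as printed, add two smallness conditions, and give a short proof of the corrected theorem.
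Counterexamples show that neither condition can be deleted.
The model, the training times and both conclusions are unchanged, and the similarity premises need to be repeated only a constant number of times.
For fixed width, output scale and failure probability, and at least two entity tuples, the two conditions are the only added hypotheses.
The proof compares training with an idealized run that is invariant under relabeling.
This symmetry turns the usual convergence bound into a bound on each row of the classifier, and the analogy follows from the Cauchy--Schwarz inequality.
\end{abstract}

\section{Introduction}
A language model can acquire facts that never occur in its training data.
Suppose it is trained on \emph{an oak has bark}, \emph{an elm has bark} and \emph{an elm is a tree}.
It may then complete \emph{an oak is a} with \emph{tree}.
\citet{xu2026} model this inference in a single attention block.
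They explain it by \emph{feature resemblance}: two entities trained toward the same label receive nearly the same representation, so a classifier treats them alike.

Their main result, Theorem~1 of that paper, is a finite-time guarantee for joint training.
Its proof expands the weights in the initial random vectors and follows several families of coefficients through training.
The delicate step is the last one.
Nearby representations give nearby scores only if the classifier is not too large, and the classifier grows as the loss falls.
So the question is:
\begin{center}
\textit{Why does the trained classifier stay too small to tell analogous entities apart?}
\end{center}

\begin{tcolorbox}[title={Symmetry spreads the norm}]
With $N$ entity tuples in dimension $d$, convergence bounds the squared Frobenius norm of the classifier by $\cO(N\log^2 d)$.
The tuples are interchangeable, so each row has squared norm $\cO(\log^2 d)$.
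\end{tcolorbox}

We make this precise and obtain three results.
\begin{itemize}
\item \textbf{A short proof.}
We need one singular-value estimate and three deterministic lemmas, which identify the features, fit the data and bound the rows.
No individual coefficient is tracked.
\item \textbf{Constant repetition.}
It suffices to repeat the similarity premises a large constant number of times.
The published requirement grows like $N^{1/5}\log^{2/5}d$.
\item \textbf{A correction.}
The published hypotheses admit one run in which every analogy fails and another in which the training loss misses its target.
We exclude these by Condition~\ref{cond:new}.
Remark~\ref{rem:scope} lists the cases of the published statement that we leave undecided.
\end{itemize}

\subsection{Related work}
\paragraph{Analogical and out-of-context reasoning.}
The model, the task and the feature resemblance mechanism are due to \citet{xu2026}.
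Theirs is the only earlier argument for this theorem that we know.
\citet{huang2025} explain a closely related transfer through the infinite-time implicit bias of a factorized model.
They also use permutation symmetry of a training trajectory, to prove that a non-factorized model fails.
We use the same kind of symmetry to bound the classifier.

\paragraph{Analyses of gradient descent.}
Our tools are standard.
Describing early training by the leading term of the gradient follows, among others, \citet{bietti2023} and \citet{im2026}.
The convergence lemma telescopes the distance to a scaled separator, as in \citet{ji2018} and in \citet{xu2026} itself.
Comparing two runs is the method of algorithmic stability \citep{hardt2016}, and charging their distance to the cumulative loss appears in \citet{lei2020} and \citet{schliserman2022}.
We carry it out with the three-point identity of \citet{chen1993}.
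Our first counterexample uses the fact that large steps turn gradient descent into a batch perceptron \citep{tyurin2024,musat2026}.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\be_k$ for the standard basis vectors, and $[N]=\{1,\dots,N\}$.
The symbol $\tilde\cO$ hides powers of $\log d$.

\section{Analogical Reasoning: Data and Evaluation}
The setting is that of \citet{xu2026}.
The \emph{tokens} are $2N+2$ orthonormal vectors in $\mathbb{R}^d$: entities $\ba_i,\ba_i'$ for $i\in[N]$, and relations $\br_1,\br_2$.
There are $2N$ distinct labels $b_i,c_i\in[d]$.
We call the other $d-2N$ labels \emph{unused}.
A \emph{prompt} $\bX=[\ba\;\br]$ consists of an entity and a relation.

\paragraph{Training dataset.}
The multiset $\cS$ contains, for each $i\in[N]$,
\begin{itemize}
\item $\kappa$ copies of each similarity premise $([\ba_i\;\br_1],b_i)$ and $([\ba_i'\;\br_1],b_i)$;
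\item one copy of the attribution premise $([\ba_i'\;\br_2],c_i)$.
\end{itemize}
Its size is $n=N(2\kappa+1)$, and $\avg$ denotes the average over $(\bX,y)\in\cS$.

\paragraph{Test dataset.}
The conclusions to be drawn are $\cA=\{([\ba_i\;\br_2],c_i)\}_{i\in[N]}$.

\section{Setup}
\subsection{The transformer block}
The parameters are $\bZ,\bV\in\mathbb{R}^{d\times d}$ and a feature layer $\bW=(\bw_{k,l})_{k\in[d],\,l\in[m]}$ with $\bw_{k,l}\in\mathbb{R}^d$.
Given an output scale $\lambda>0$, the attention weights and the scores on $\bX=[\ba\;\br]$ are
\[
\boldsymbol{\alpha}=(\alpha_\ba,\alpha_\br)^\top=\operatorname{softmax}\bigl(\bX^\top\bZ\br/\sqrt d\bigr),
\qquad
f_k=\frac{\lambda}{m}\sum_{l=1}^m\langle\bw_{k,l},\bV\bX\boldsymbol{\alpha}\rangle .
\]

\subsection{Loss functions}
Put $\bp=\operatorname{softmax}(\bff)$ and $\ell_y(\bff)=-\log p_y$.
The training loss is $\cL_\cS=\avg\,\ell_y(\bff)$.
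The test error $\cL^{0-1}_\cA$ is the fraction of $(\bX,y)\in\cA$ with $f_y<\max_{k\ne y}f_k$.
\citet{xu2026} also average this fraction over random orthonormal tokens.
Our guarantee holds for all orthonormal tokens at once, so it covers that average.

\subsection{Initialization and conditions}
The initial entries of $\bZ,\bV,\bW$ are independent $\mathcal{N}(0,\sigma_0^2)$ variables.
We abbreviate
\[
\mu=m/\lambda^2,\qquad s=\sqrt d\,\sigma_0 .
\]

\begin{condition}[\citealp{xu2026}]\label{cond:old}
For a constant $C\ge1$ and a failure probability $\delta$,
\[
d\ge C\max\{\log(4md/\delta),\,\mu^3nN^2\},\qquad
s\le \frac{\sqrt{\mu n/d}\,\log d}{C},\qquad
\eta\le\frac{1}{C\mu Ns^2\log^2d},
\]
where $\eta$ is the learning rate.
\end{condition}

\begin{condition}[The correction]\label{cond:new}
For a sufficiently large constant $C_0$,
\[
\text{\textup{(a)}}\quad \eta\le\frac{1}{C_0N\log^2d},
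\qquad\qquad
\text{\textup{(b)}}\quad s^2\le\frac{\min\{1,\mu\}}{C_0N}.
\]
\end{condition}

\section{Joint Training}
\subsection{Training algorithm}
Stage~1 takes $T_1$ gradient steps of size $\eta$ on $\cL_\cS$ in $(\bZ,\bV)$, with $\bW$ frozen.
Stage~2 takes $T_2$ such steps in $\bW$, with $(\bZ,\bV)$ frozen.
The positive integers $T_1,T_2$ follow the published schedule
\begin{equation}\label{eq:schedule}
T_1=\Theta\Bigl(\frac{\mu n\log d}{\kappa\eta s}\Bigr),
\qquad
T_2=\Theta\Bigl(\frac{\kappa\mu N^2}{\eta s^2}\Bigr).
\end{equation}
The constants in \eqref{eq:schedule} are arbitrary, and $C_0$ depends only on them.

\subsection{Main result}
The goal is an iteration $t\in(T_1,T_1+T_2]$ at which
\begin{equation}\label{eq:goal}
\cL_\cS(\bZ^{(t)},\bV^{(t)},\bW^{(t)})\le\frac{0.01}{\kappa N}
\qquad\text{and}\qquad
\cL^{0-1}_\cA(\bZ^{(t)},\bV^{(t)},\bW^{(t)})=0 .
\end{equation}

\begin{claim}[\citealp{xu2026}, Theorem~1]
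Assume Condition~\ref{cond:old}, the schedule \eqref{eq:schedule}, and $\kappa=\Omega\bigl((mN\log^2d/\lambda^4)^{1/5}\bigr)$.
Then \eqref{eq:goal} holds at some $t\in(T_1,T_1+T_2]$ with probability at least $1-\delta$.
\end{claim}

We prove the following version.

\begin{theorem}[Joint training]\label{thm:main}
Assume Conditions~\ref{cond:old} and~\ref{cond:new} and the schedule \eqref{eq:schedule}.
Let $2\le N\le d^{0.32}$ and $C_0\le\kappa\le d$.
There is a deterministic $t\in(T_1,T_1+T_2]$ such that, with probability at least $1-\exp(-d^{1/3})$ over the initialization, \eqref{eq:goal} holds for every choice of orthonormal tokens.
\end{theorem}

The published hypotheses already imply $N\le d^{0.32}$ and $C_0\le\kappa\le d$ whenever $\lambda^4=\cO(m)$.
This includes every fixed output scale, with arbitrary width.

\begin{corollary}[The published statement, corrected]\label{cor:main}
Let $\lambda^4=\cO(m)$, $N\ge2$ and $\delta\ge\exp(-d^{1/3})$, and let $C$ be a sufficiently large constant.
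Then the published statement holds once Condition~\ref{cond:new} is added.
\end{corollary}
\begin{proof}
We have $\mu^2=m^2/\lambda^4=\Omega(1)$, so Condition~\ref{cond:old} gives $d\ge\kappa N^3$ and $d\ge C$.
Also $\kappa=\Omega((N\log^2d)^{1/5})$.
Hence $C_0\le\kappa\le d$ and $N=\cO(d^{5/16})\le d^{0.32}$, and Theorem~\ref{thm:main} applies.
\end{proof}

The proof of Theorem~\ref{thm:main} is in Appendices~\ref{app:roadmap}--\ref{app:proof}.
It also gives feature resemblance with a rate.

\begin{proposition}[Feature similarity]\label{prop:sim}
On the event of Theorem~\ref{thm:main}, for every $i\in[N]$, the cosine between $\bV^{(T_1)}\ba_i$ and $\bV^{(T_1)}\ba_i'$ is $1-\cO(\kappa^{-2}+\log^{-2}d)$.
\end{proposition}

Neither half of Condition~\ref{cond:new} can be deleted, whatever constants are used in the published statement.

\begin{theorem}[Failure without the correction]\label{thm:false}
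Let $m=\lambda=1$, and fix $\delta$ and all constants.
For every large $d$ there are two parameter choices that satisfy the published hypotheses, with $2\le N\le d^{0.32}$ and $C_0\le\kappa\le d$, and behave as follows with probability $1-o(1)$.
\begin{enumerate}
\item The first satisfies Condition~\ref{cond:new}(b), and $\cL^{0-1}_\cA=1$ throughout Stage~2.
\item The second satisfies Condition~\ref{cond:new}(a), and $\cL_\cS>0.01/(\kappa N)$ throughout Stage~2.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:false} gives the two examples.
They play no part in the proof of Theorem~\ref{thm:main}.

\begin{remark}[On the correction]
A bound of type (a) is already used in the published proof.
Its Stage-2 argument replaces $\eta^2\|\nabla\cL_\cS\|_F^2$ by $\eta\cL_\cS$ after bounding the squared feature norms by $\cO(\mu N\log^2d)$.
That step calls for $\eta=\cO(1/(\mu N\log^2d))$, while Condition~\ref{cond:old} allows a rate $s^{-2}$ times larger.

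Part (b) matters only in a corner.
In the setting of Corollary~\ref{cor:main} it follows from Condition~\ref{cond:old} unless both $N<\log^2d$ and $\kappa>\sqrt d$.
Indeed, $Ns^2\le C^{-2}\mu nN\log^2d/d$.
This is at most $C^{-3}\mu^{-2}$ if $N\ge\log^2d$.
If $N<\log^2d$ and $\kappa\le\sqrt d$, it is $\tilde\cO(d^{-1/6})$, because $\mu N\le d^{1/3}$.
\end{remark}

\begin{remark}[On the scope]\label{rem:scope}
We do not claim that the thresholds in Condition~\ref{cond:new} are sharp, and our constants are large.
We do not treat $N=1$ or $\delta<\exp(-d^{1/3})$.
When $\lambda^4\gg m$, the published hypotheses can also allow $\kappa<C_0$, $\kappa>d$ or $N>d^{0.32}$.
Theorem~\ref{thm:main} applies to such $\lambda$, but not in these three cases.
\end{remark}

\section{Conclusion}
Feature resemblance yields analogical reasoning when each row of the classifier is small compared with the margin divided by the distance between the two features.
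With a stable learning rate and a small initialization, convexity and symmetry give this bound.
With a large learning rate, the features can align and the premises can be fitted while every analogy fails.

\section*{Impact Statement}
This is a mathematical study of a stylized model.
Its guarantees should not be read as guarantees for deployed language models.

\appendix

\section{Roadmap and Gradients}\label{app:roadmap}
\subsection{Proof roadmap}
Stage~1 represents each token, up to a rotation and a small error, by the counts of the labels it occurs with (Lemma~\ref{lem:features}).
Stage~2 is then a separable convex problem (Lemma~\ref{lem:fit}).
On the exact counts this problem is symmetric, which bounds each row of the classifier, and the actual run stays close to the symmetric one (Lemma~\ref{lem:rows}).
The row bound carries the margin from each attribution premise to its conclusion.

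In Appendices~\ref{app:roadmap}--\ref{app:proof} we assume the hypotheses of Theorem~\ref{thm:main}.
Implied constants depend only on those in \eqref{eq:schedule}, and $C_0$ is chosen last.
Since $d\ge\kappa\ge C_0$, the dimension is as large as we need.

\subsection{Gradient computation}
We first rescale the model. Put
\[
\gamma=\frac{\eta T_1\kappa s}{4n\sqrt\mu}=\Theta(\sqrt\mu\log d),\qquad
\theta=\frac{\gamma s}{\sqrt\mu}=\Theta(s\log d),\qquad
\nu=\frac{\eta\gamma^2}{\mu}=\Theta(\eta\log^2d).
\]
Condition~\ref{cond:new}(b) gives
\begin{equation}\label{eq:small}
\theta\sqrt N=\cO\Bigl(\frac{\log d}{\sqrt{C_0}}\Bigr),\qquad
\frac s\gamma=\cO\Bigl(\frac{1}{\sqrt{C_0N}\log d}\Bigr).
\end{equation}
Let $\bM$ be the matrix with rows $\frac{\gamma\lambda}{m}\sum_l\bw_{k,l}$.
For a token $\bz$ and a prompt $\bX$, set
\[
\bv(\bz)=\frac{\bV\bz}{2\gamma},\qquad
\bh_\bX=\sum_{\bz\in\bX}2\alpha_\bz\bv(\bz),\qquad\text{so that}\qquad \bff=\bM\bh_\bX .
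\]
Throughout Stage~1, $\bM=\theta\bU$, where $\bU$ has independent $\mathcal N(0,1/d)$ entries.
Since $\nabla\ell_y=\bp-\be_y$, the gradients on a sample $([\ba\;\br],y)$ are
\begin{equation}\label{eq:grad}
\nabla_\bV\ell_y=\frac\theta\gamma\bU^\top(\bp-\be_y)(\bX\boldsymbol\alpha)^\top,\qquad
\nabla_\bZ\ell_y=\frac{2\theta\alpha_\ba\alpha_\br}{\sqrt d}
\bigl\langle\bp-\be_y,\bU(\bv(\ba)-\bv(\br))\bigr\rangle(\ba-\br)\br^\top .
\end{equation}
By orthonormality of the tokens and the choice of $\gamma$, for $t\le T_1$,
\begin{equation}\label{eq:v}
\bv^{(t)}(\bz)=\bv^{(0)}(\bz)+\bU^\top\bpsi^{(t)}(\bz),\qquad
\bpsi^{(t)}(\bz)=\frac1{\kappa T_1}\sum_{t'<t}\ \sum_{(\bX,y)\in\cS:\,\bz\in\bX}2\alpha^{(t')}_\bz\bigl(\be_y-\bp^{(t')}\bigr).
\end{equation}
In Stage~2 the features $\bh_\bX$ are fixed.
The gradient in each $\bw_{k,l}$ is $\gamma\lambda/m$ times the gradient in row $k$ of $\bM$, so a step is
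\begin{equation}\label{eq:gd}
\bM\leftarrow\bM-\nu\nabla L(\bM),\qquad
L(\bM)=\avg\,\ell_y(\bM\bh_\bX),\qquad
\nabla L(\bM)=\avg(\bp-\be_y)\bh_\bX^\top .
\end{equation}

\section{Preliminaries}
We cite two standard facts.

\paragraph{Gaussian matrices.}
For $k\le d$, all singular values of a $d\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt d$, with probability at least $1-2e^{-x^2/2}$ \citep[Corollary~5.35]{vershynin2012}.
Apply this with $x=\sqrt d$ to $\bU,\bV^{(0)},\bZ^{(0)}$, suitably scaled.
Apply it with $x=d^{0.17}$ to the $2N$ columns of $\sqrt d\,\bU^\top$ indexed by the labels $b_i,c_i$, and extend the polar factor of that submatrix to an orthogonal matrix $\bQ$.
With probability at least $1-\exp(-d^{1/3})$ we get
\begin{equation}\label{eq:event}
\|\bU\|\le3,\qquad \|\bV^{(0)}\|,\|\bZ^{(0)}\|\le3s,\qquad
\|\bU^\top\bx-\bQ\bx\|\le3d^{-0.33}\|\bx\|
\end{equation}
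for all $\bx$ supported on these labels.
This event does not involve the tokens.
The rest of the proof is deterministic on it.

\paragraph{Smooth convex functions.}
If $F$ is convex with $\beta$-Lipschitz gradient, then $D_F(\bx',\bx)=F(\bx')-F(\bx)-\langle\nabla F(\bx),\bx'-\bx\rangle$ satisfies
\begin{equation}\label{eq:smooth}
\frac1{2\beta}\|\nabla F(\bx')-\nabla F(\bx)\|^2\le D_F(\bx',\bx)\le\frac\beta2\|\bx'-\bx\|^2
\end{equation}
\citep[Theorem~2.1.5]{nesterov2004}.
By the upper bound, a gradient step of size at most $1/\beta$ does not increase $F$, and $\|\nabla F\|^2\le2\beta F$ if $F\ge0$.
For $\ell_y$ we may take $\beta=1$, since its Hessian is $\operatorname{diag}(\bp)-\bp\bp^\top$.

\section{Proofs for Joint Training}\label{app:proof}
\subsection{Features after Stage 1}
Define the label counts $\bphi(\bz)=\kappa^{-1}\sum_{(\bX,y)\in\cS:\,\bz\in\bX}\be_y$. Explicitly,
\[
\bphi(\ba_i)=\be_{b_i},\qquad
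\bphi(\ba_i')=\be_{b_i}+\frac{\be_{c_i}}\kappa,\qquad
\bphi(\br_1)=2\sum_j\be_{b_j},\qquad
\bphi(\br_2)=\frac1\kappa\sum_j\be_{c_j}.
\]
Each has norm at most $2\sqrt N$.
The \emph{ideal feature} of $\bX=[\ba\;\br]$ is $\bar\bh_\bX=\bphi(\ba)+\bphi(\br)$.

\begin{lemma}\label{lem:features}
There is $\xi=\cO(s/\gamma+\sqrt N d^{-0.33})$ such that, at time $T_1$, all tokens and all prompts satisfy
\[
\|\bv(\bz)-\bQ\bphi(\bz)\|\le\xi,\qquad \|\bh_\bX-\bQ\bar\bh_\bX\|\le\xi .
\]
This does not require Condition~\ref{cond:new}(a).
\end{lemma}
\begin{proof}
We show by induction on $t\le T_1$ that, for all tokens and prompts,
\[
\|\bv^{(t)}(\bz)\|\le13\sqrt N\qquad\text{and}\qquad\|\bp^{(t)}\|\le d^{-0.49}.
\]
Suppose this holds before time $t$.
A token occurs in at most $2\kappa N$ samples, so the $\bp$ terms contribute a vector of norm at most $4Nd^{-0.49}$ to $\bpsi^{(t)}(\bz)$.
The $\be_y$ terms contribute a vector lying coordinatewise between $0$ and $2\bphi(\bz)$.
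Thus \eqref{eq:v} gives
\[
\|\bv^{(t)}(\bz)\|\le\frac{3s}{2\gamma}+3\bigl(4\sqrt N+4Nd^{-0.49}\bigr)\le13\sqrt N .
\]
By \eqref{eq:small}, $\|\bff^{(t)}\|\le78\theta\sqrt N\le0.01\log d$.
Hence $\|\bp^{(t)}\|^2\le\max_kp_k^{(t)}\le d^{-0.98}$, which closes the induction.

Now \eqref{eq:grad} gives $\|\nabla_\bZ\ell_y\|=\cO(\theta\sqrt{N/d})$ throughout Stage~1.
We have $\eta T_1\theta=\Theta(\mu N\log^2d)$, and $\mu N\le d^{1/3}$ by Condition~\ref{cond:old}.
So on every prompt,
\[
|2\alpha_\bz^{(t)}-1|
=\Bigl|\tanh\frac{(\ba-\br)^\top\bZ^{(t)}\br}{2\sqrt d}\Bigr|
\le\frac{\|\bZ^{(t)}\|}{\sqrt d}
=\cO\Bigl(\frac s{\sqrt d}+\frac{d^{1/3}\sqrt N\log^2d}{d}\Bigr)=\cO(d^{-1/2}).
\]
Therefore $\|\bpsi^{(T_1)}(\bz)-\bphi(\bz)\|=\cO(\sqrt{N/d}+Nd^{-0.49})=\cO(\sqrt Nd^{-0.33})$.
The bound on $\bv(\bz)$ follows from \eqref{eq:v} and \eqref{eq:event}.
The bound on $\bh_\bX$ follows because $\|\bh_\bX-\bv(\ba)-\bv(\br)\|=\cO(\sqrt{N/d})$.
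\end{proof}

By \eqref{eq:small} and $N\le d^{0.32}$,
\begin{equation}\label{eq:xi}
\xi\sqrt N\log d=\cO\bigl(C_0^{-1/2}+d^{-0.01}\log d\bigr),
\end{equation}
which is below any prescribed positive constant once $C_0$ is large.

\subsection{Convergence of Stage 2}\label{app:stage2}
We make two reductions that change no score at any time.
First, multiply the starting matrix $\theta\bU$ on the right by the orthogonal projection onto the span of the $2N+2$ vectors $\bv^{(T_1)}(\bz)$.
The discarded part annihilates every feature, so it never affects \eqref{eq:gd}.
Second, rotate the feature space so that $\bQ=\mathbf I$.
Write $\bM_t$ for the resulting matrix after $t$ steps of Stage~2. Then
\[
\|\bM_0\|_F\le3\theta\sqrt{2N+2}=\cO(\log d).
\]
The \emph{ideal run} $\bar\bM_t$ is gradient descent with step $\nu$ on $\bar L(\bM)=\avg\,\ell_y(\bM\bar\bh_\bX)$, started at $\bar\bM_0=0$.

All actual and ideal features have norm at most $5\sqrt N$.
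So $L$ and $\bar L$ are convex with $\beta$-Lipschitz gradients for $\beta=25N$, and Condition~\ref{cond:new}(a) gives $\nu\beta\le1/2$.
We prove \eqref{eq:goal} at iteration $T_1+T$, where
\[
T=\min\{T_2,\lfloor d^3/\nu\rfloor\}.
\]

\begin{lemma}\label{lem:fit}
For $t\le T$ we have $\|\bM_t\|_F^2+\nu\sum_{t'<t}L(\bM_{t'})=\cO(N\log^2d)$.
The same holds for $\bar\bM_t$ and $\bar L$.
\end{lemma}
\begin{proof}
Let $\mathbf S$ have row $b_j$ equal to $\be_{b_j}$, row $c_j$ equal to $2\be_{b_j}-\frac2{N-1}\sum_{l\ne j}\be_{b_l}$, and all other rows zero.
On the ideal feature of a similarity premise, $\mathbf S$ gives score $3$ to the correct label and at most $2$ to the others.
On that of an attribution premise, it gives score $2$ to the correct label and at most $1$ to the others.
Its rows have norm at most $3$, so its margin on the actual features is at least $1-6\xi\ge1/2$.

Thus $\bM^*=8(\log d)\mathbf S$ has $L(\bM^*),\bar L(\bM^*)\le d^{-3}$ and $\|\bM^*\|_F^2=\cO(N\log^2d)$.
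Convexity and $\nu^2\|\nabla L\|_F^2\le2\nu^2\beta L\le\nu L$ give
\[
\|\bM_{t+1}-\bM^*\|_F^2\le\|\bM_t-\bM^*\|_F^2-\nu L(\bM_t)+2\nu d^{-3}.
\]
Sum over the steps and use $\nu T\le d^3$.
The argument for the ideal run is identical.
\end{proof}

The loss does not increase, so $L(\bM_T)=\cO(N\log^2d/(\nu T))$.
Since $\nu T_2=\Theta(\mu nN\log^2d/s^2)$ and $nN\log^2d\le d^2$, the sum of all $n$ sample losses is
\begin{equation}\label{eq:eps}
\varepsilon:=nL(\bM_T)=\cO\bigl(s^2/\mu+1/d\bigr)=\cO(1/C_0).
\end{equation}
In particular $L(\bM_T)\le0.01/n\le0.01/(\kappa N)$, which is the first half of \eqref{eq:goal}.

\subsection{Feature resemblance}
\begin{proof}[Proof of Proposition~\ref{prop:sim}]
By Lemma~\ref{lem:features}, both $\bv(\ba_i)$ and $\bv(\ba_i')$ lie within $1/\kappa+\xi$ of the unit vector $\bQ\be_{b_i}$.
Their angle is therefore $\cO(1/\kappa+\xi)$, and $\xi\le1/\log d$ by \eqref{eq:xi}.
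\end{proof}

\subsection{Proof of the test error bound}
\begin{lemma}\label{lem:rows}
Every row of $\bM_T$ has norm $\cO(\log d)$.
\end{lemma}
\begin{proof}
\emph{The ideal run.}
Let $\bP$ be a permutation matrix that permutes the pairs $(b_i,c_i)$ among themselves and the unused labels among themselves.
It preserves the multiset of training pairs $(\bar\bh_\bX,\be_y)$.
So $\bar L$ is invariant under the isometry $\bM\mapsto\bP\bM\bP^\top$, and by induction this isometry fixes every $\bar\bM_t$.
The row norms of $\bar\bM_t$ are therefore constant on each of three sets: the labels $b_i$, the labels $c_i$, and the unused labels.
Each set has at least $N$ elements.
By Lemma~\ref{lem:fit}, every row of $\bar\bM_t$ has norm $\cO(\log d)$ for $t\le T$.

\emph{The actual run.}
It remains to show that $\bE_t=\bM_t-\bar\bM_t$ satisfies $\|\bE_T\|_F=\cO(\log d)$.
Fix $t<T$.
For a sample with features $\bh,\bar\bh$, write
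\[
\bff=\bM_t\bh,\qquad \bff'=\bar\bM_t\bh,\qquad \bar\bff=\bar\bM_t\bar\bh,
\]
and let $\bp,\bar\bp$ be the softmax vectors of $\bff,\bar\bff$.
By \eqref{eq:gd},
\[
\bE_{t+1}=\bE_t-\nu\mathbf G-\nu\mathbf R,\qquad
\mathbf G=\avg(\bp-\bar\bp)\bh^\top,\qquad
\mathbf R=\avg(\bar\bp-\be_y)(\bh-\bar\bh)^\top .
\]

Row $k$ of $\mathbf R$ has norm at most $\xi q_k$, where $q_k=\avg|(\bar\bp-\be_y)_k|$.
By the same symmetry, $q_k$ is constant on each of the three sets.
Also $\sum_kq_k=2\avg(1-\bar p_y)\le2\bar L(\bar\bM_t)$. Hence
\begin{equation}\label{eq:R}
\|\mathbf R\|_F\le2\xi\bar L(\bar\bM_t)/\sqrt N .
\end{equation}

To handle $\mathbf G$, put $u_k=(\bff'-\bar\bff)_k-(\bff'-\bar\bff)_y$ and $D=D_{\ell_y}$.
Then $u_y=0$, and $|u_k|=\cO(\xi\log d)\le N^{-1/2}$ by the ideal row bound and \eqref{eq:xi}.
Using $\log x\le x-1$, and $e^u-1-u\le u^2$ for $|u|\le1$, we get
\[
D(\bff',\bar\bff)=\log\sum_k\bar p_ke^{u_k}-\sum_k\bar p_ku_k
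\le\sum_k\bar p_ku_k^2\le\frac{1-\bar p_y}N\le\frac{\ell_y(\bar\bff)}N .
\]
Expanding the definition of $D$ and applying \eqref{eq:smooth},
\[
\langle\bp-\bar\bp,\bE_t\bh\rangle
=D(\bff,\bar\bff)+D(\bff',\bff)-D(\bff',\bar\bff)
\ge\tfrac12\|\bp-\bar\bp\|^2-\ell_y(\bar\bff)/N .
\]
The left side averages to $\langle\mathbf G,\bE_t\rangle$.
Since $\|\mathbf G\|_F^2\le\beta\,\avg\|\bp-\bar\bp\|^2$ and $\nu\beta\le1$, it follows that
\begin{equation}\label{eq:G}
\|\bE_t-\nu\mathbf G\|_F^2\le\|\bE_t\|_F^2+2\nu\bar L(\bar\bM_t)/N .
\end{equation}

Let $\Lambda_t=\nu\sum_{t'<t}\bar L(\bar\bM_{t'})$.
For $x,y,z\ge0$ we have $\sqrt{(x+y)^2+z}\le\sqrt{x^2+z}+y$.
So \eqref{eq:R} and \eqref{eq:G} give, by induction,
\[
\|\bE_t\|_F\le\sqrt{\|\bM_0\|_F^2+2\Lambda_t/N}+2\xi\Lambda_t/\sqrt N .
\]
Lemma~\ref{lem:fit} gives $\Lambda_T=\cO(N\log^2d)$.
With \eqref{eq:xi}, both terms are $\cO(\log d)$ at $t=T$.
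\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the test error remains.
By \eqref{eq:eps}, the premise $([\ba_i'\;\br_2],c_i)$ has loss at most $\varepsilon\le0.01$.
So on this prompt $c_i$ beats every other label by at least $-\log(e^\varepsilon-1)\ge\log(1/(2\varepsilon))$.
By Lemma~\ref{lem:features}, replacing $\ba_i'$ with $\ba_i$ moves the feature by at most $1/\kappa+2\xi$.
By Lemma~\ref{lem:rows} and Cauchy--Schwarz, the margin of $c_i$ on $[\ba_i\;\br_2]$ is at least
\[
\log\frac1{2\varepsilon}-\cO\Bigl(1+\frac{\log d}\kappa\Bigr).
\]
If $\kappa\ge\log d$, this is at least $\log C_0-\cO(1)>0$.
If $\kappa<\log d$, Condition~\ref{cond:old} gives $s^2/\mu\le n\log^2d/d\le d^{-1/2}$.
Then $\varepsilon=\cO(d^{-1/2})$ by \eqref{eq:eps}, and the margin is at least $\bigl(\frac12-\cO(1/C_0)\bigr)\log d-\cO(1)>0$.
In both cases every conclusion is predicted correctly.
\end{proof}

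\section{Proofs of Failure without the Correction}\label{app:false}
Here we prove Theorem~\ref{thm:false}.
We have $m=\lambda=\mu=1$ and $d\to\infty$.
Implied constants may now depend on all the fixed constants.

\subsection{A large learning rate}
Let $\kappa$ be the least odd integer above $\log d$, and take
\[
N=\kappa^2-2,\qquad s=d^{-1/2},\qquad \eta=\log^4d .
\]
Then $(N\log^2d)^{1/5}=o(\kappa)$, and Conditions~\ref{cond:old} and~\ref{cond:new}(b) hold.
On the event \eqref{eq:event}, Lemma~\ref{lem:features} applies with $\xi=\tilde\cO(d^{-0.33})$.
Make the two reductions of Appendix~\ref{app:stage2}.
We have $\|\bM_0\|_F=\tilde\cO(d^{-1/2})$, $\nu/n=\Theta(\log^3d)$ and $T_2\le d^2$.

\paragraph{A perceptron run.}
Put $t_*=(3\kappa+1)/2$ and
\[
\bx_j=\bar\bh_{[\ba_j'\;\br_2]},\qquad
\bg_j=\kappa\bigl(\bar\bh_{[\ba_j\;\br_1]}+\bar\bh_{[\ba_j'\;\br_1]}\bigr)
=2\kappa\be_{b_j}+\be_{c_j}+4\kappa\sum_l\be_{b_l}.
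\]
For $1\le t\le t_*$, let $\bA_t$ have row $b_j$ equal to $\bg_j-(t-1)\bx_j$, row $c_j$ equal to $t\bx_j$, and all other rows zero.
We compute its scores on the ideal features.
Since $N+2=\kappa^2$,
\[
\langle\bx_j,\bx_i\rangle=1+(1+\kappa^{-2})\mathbf 1_{i=j},\qquad
\langle\bg_j,\bx_i\rangle=4\kappa+\kappa^{-1}+(2\kappa+\kappa^{-1})\mathbf 1_{i=j}.
\]
On each of the three premises of tuple $i$, the label $b_i$ beats every other $b_j$ by at least $2\kappa-(t-1)(1+\kappa^{-2})\ge1$.
On the similarity premises, $b_i$ scores at least $8\kappa N$ and every $c_j$ scores at most $4t$, so $b_i$ wins by at least $1$.
On the attribution premise, $c_i$ beats the other $c_j$ and the unused labels by at least $1$.
Finally, the score of $c_i$ minus that of $b_i$ is
\begin{align*}
(2t-1)(2+\kappa^{-2})-6\kappa-2/\kappa&\qquad\text{on the premise }[\ba_i'\;\br_2],\\
(2t-1)(2-\kappa^{-2})-6\kappa-1/\kappa&\qquad\text{on the test prompt }[\ba_i\;\br_2].
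\end{align*}
The first expression is below $-3$ for $t<t_*$ and equals $1/\kappa$ at $t_*$.
The second is at most $-4/\kappa$ for all $t\le t_*$.

\paragraph{Gradient descent follows it.}
We claim that, uniformly in $1\le t\le T_2$,
\begin{equation}\label{eq:shadow}
\bigl\|(n/\nu)\bM_t-\bA_{\min\{t,t_*\}}\bigr\|_F=\tilde\cO(d^{-0.33}).
\end{equation}
Each step adds $\sum_{(\bX,y)\in\cS}(\be_y-\bp)\bh_\bX^\top$ to $(n/\nu)\bM_t$.
At the first step $\|\bp\|\le d^{-0.49}$, which gives \eqref{eq:shadow} for $t=1$.

Whenever the error in \eqref{eq:shadow} is at most $d^{-1/4}$, the winning label on each training prompt is the one found above.
It wins by $\Omega(\nu/(n\kappa))=\Omega(\log^2d)$, so $\bp$ is within $d^{-10}$ of its basis vector.
For $t<t_*$ the only mistakes are $b_i$ in place of $c_i$ on the attribution premises.
The step therefore adds $\sum_i(\be_{c_i}-\be_{b_i})\bx_i^\top=\bA_{t+1}-\bA_t$, up to an error $\tilde\cO(d^{-0.33})$.
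There are $\cO(\log d)$ such steps.
For $t\ge t_*$ there are no mistakes, and each of the at most $d^2$ remaining steps adds $\tilde\cO(d^{-10})$.
The total error stays below $d^{-1/4}$, and \eqref{eq:shadow} follows by induction.

Consequently $b_i$ beats $c_i$ on every test prompt throughout Stage~2. \qed

\subsection{A large initialization}
Take
\[
N=2,\qquad \kappa=\lfloor d/(24C)\rfloor,\qquad s=C^{-1}\sqrt{n/d}\,\log d,\qquad \eta=\log^{-5}d .
\]
The published hypotheses and Condition~\ref{cond:new}(a) hold.
Here $s/\gamma=\Theta(1)$, $\theta=\Theta(\log^2d)$, $\nu=o(1)$ and $\nu T_2=\Theta(n)$.
We show that Stage~2 is too short to lift $c_1$ far above the unused labels.

\paragraph{Stage 1.}
Fix the tokens.
The rows $\bu_k$ of $\bU$ and the six vectors $\bV^{(0)}\bz/s$ are independent $\mathcal N(0,\mathbf I/d)$ vectors.
Apply the singular-value bound to every pair of them.
With probability $1-o(1)$, their Gram matrix is entrywise within $\cO(\iota)$ of the identity, where $\iota=\sqrt{\log d/d}$.

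In \eqref{eq:v}, the vector $\bpsi^{(t)}(\bz)$ has coordinate sum zero and $\ell_1$ norm $\cO(1)$. Hence
\[
\langle\bu_k,\bv^{(t)}(\bz)\rangle=\psi_k^{(t)}(\bz)+\cO(\iota),
\]
and the mean of the $d$ scores on any prompt is $\cO(\theta\iota)=o(1)$.
Let $k\notin\{b_1,b_2\}$.
At most one sample has label $k$, so $\psi_k^{(t)}(\bz)\le2/\kappa$ and $f_k\le o(1)$.
By Jensen's inequality, $p_k\le2/d$ throughout Stage~1.
Now \eqref{eq:v} gives $|\psi_k^{(t)}(\bz)|=\cO(1/d)$, so $|\langle\bu_k,\bv^{(T_1)}(\bz)\rangle|=\cO(\iota)$.

The Gram matrix of the six vectors $\bv^{(T_1)}(\bz)$ equals $(s/(2\gamma))^2\mathbf I$ plus the Gram matrix of the $\bpsi^{(T_1)}(\bz)$, up to $\cO(\iota)$.
Its eigenvalues are therefore $\Theta(1)$.
Thus all features have norm $\cO(1)$.
Moreover, after the projection of Appendix~\ref{app:stage2}, each row $k\notin\{b_1,b_2\}$ of $\bM_0$ has norm $\cO(\theta\iota)=o(1)$.

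\paragraph{Stage 2.}
Fix an unused label $k$, and let $\bx_t$ be row $c_1$ of $\bM_t$ minus row $k$.
The mean value theorem for $\exp$ on $(-\infty,0]$ gives $p_{c_1}-p_k=\omega_\bX\langle\bx_t,\bh_\bX\rangle$ for some $\omega_\bX\in[0,1]$.
So \eqref{eq:gd} reads
\[
\bx_{t+1}=\bigl(\mathbf I-\nu\,\avg\,\omega_\bX\bh_\bX\bh_\bX^\top\bigr)\bx_t+\frac\nu n\bh_{[\ba_1'\;\br_2]} .
\]
The matrix in parentheses has norm at most $1$.
Hence $\|\bx_t\|\le o(1)+\cO(\nu T_2/n)=\cO(1)$ for all $t\le T_2$.
On $[\ba_1'\;\br_2]$, all $d-4$ unused labels thus score within $\cO(1)$ of $c_1$.
That sample has loss at least $\log d-\cO(1)$, and so
\[
\cL_\cS\ge\frac{\log d-\cO(1)}{n}>\frac{0.01}{\kappa N}
\]
throughout Stage~2. \qed

\end{document}
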